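# Harmonic embeddings of size-and-(reflection)-shape manifolds and extrinsic means under landmark errors

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62H35; secondary 62G20, 62R30

**Keywords:** Size-and-shape; Size-and-reflection-shape; Extrinsic means; Measurement error; Harmonic polynomials; Consistency

## ABSTRACT

For $k>p\ge 3$, we ask whether a size-and-(reflection)-shape manifold of $k$-ads in $\mathbb R^p$ can be embedded so that the extrinsic mean of a noisy template is the template itself. For $k\ge5$, an explicit polynomial embedding achieves this for all templates in general position and all errors with finite moments whose law is invariant under a separate rotation at each landmark. The error laws are unknown and may vary between landmarks and between specimens. For tetrahedra, no embedding whose coordinates are polynomial, or homogeneous of positive degrees, does the same. For independent centered errors without symmetry, and size-and-shapes with no $p+1$ landmarks in a hyperplane, such an embedding exists if and only if $k\ge p+3$. If size is removed, every polynomial embedding fails under large isotropic Gaussian errors. For $k\ge5$ and isotropic errors of large magnitude $\sigma$, the new sample mean size-and-reflection-shape needs $O(\sigma^8)$ specimens for a fixed accuracy, and in the worst case no estimator improves on this order.

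## 1. Introduction

A $k$-ad $\mathbf x=(x^1,\dots,x^k)$ of landmarks in $\mathbb R^p$, regarded as a $p\times k$ matrix, is in *general position* if it lies in no hyperplane. Throughout, $k>p\ge3$. The classes $[\mathbf x]$ of such $k$-ads modulo isometries form the size-and-reflection-shape manifold $SR\Sigma^k_{p,0}$. Their classes modulo direct isometries form its double cover, the size-and-shape manifold $S\Sigma^k_{p,0}$. Put
$$D_{ij}=\|x^i-x^j\|^2,\qquad V_{i_0\dots i_p}=\det(x^{i_1}-x^{i_0},\dots,x^{i_p}-x^{i_0}).$$
Up to a linear isomorphism, $D$ is the Schoenberg embedding of $SR\Sigma^k_{p,0}$, on which Bandulasiri, Bhattacharya and Patrangenaru [1] base their nonparametric inference. The sign of $V$ separates the two sheets of the cover, so $(D,V)$ embeds $S\Sigma^k_{p,0}$.

Landmarks are recorded with error. In the perturbation model of Goodall [2], one observes an unknown rigid motion of
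$$\mathbf X=\mu+\varepsilon,\qquad \varepsilon=(\varepsilon^1,\dots,\varepsilon^k),\tag{1}$$
where the $k$-ad $\mu$ is the *template*. The Schoenberg mean of $[\mathbf X]$ is in general not $[\mu]$. For independent $N(0,\sigma^2I_p)$ errors, Theorem 5.1 of [1] shows that it adds $p\sigma^2$ to each nonzero eigenvalue of the centered Gram matrix. But an extrinsic mean depends on an embedding, which the statistician is free to choose. Can the embedding be chosen, without knowing the error law, so that this bias disappears?

To state the question precisely, let $M$ be one of the two manifolds or a dense open subset of it. An *invariant map* is a continuous map $J$ from $(\mathbb R^p)^k$ to a Euclidean or separable Hilbert space that is unchanged by the corresponding isometries. As in [3], an *extrinsic mean* of $[\mathbf X]$ is a minimizer of $\|EJ(\mathbf X)-J(\mathbf y)\|$ over $[\mathbf y]\in M$. We consider three nested classes of error laws, all with finite moments of every order.

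- $\mathcal E_1$: the $\varepsilon^i$ are independent $N(0,\sigma^2I_p)$, with any common $\sigma\ge0$.
- $\mathcal E_2$: $(A_1\varepsilon^1,\dots,A_k\varepsilon^k)$ has the law of $\varepsilon$ for all $A_1,\dots,A_k\in SO(p)$. Independent spherically symmetric errors with arbitrary, unequal laws are included. The lengths of the errors may also be dependent.
- $\mathcal E_3$: $E(\varepsilon^i\mid \varepsilon^j,\ j\ne i)=0$ for all $i$. Independent centered errors are included.

Call $J$ *$\mathcal E$-consistent on $M$* if $[\mu]$ is the unique extrinsic mean of $[\mathbf X]$ for every $[\mu]\in M$ and every law in $\mathcal E$ for which $EJ(\mathbf X)$ exists. Call $J$ *graded* if it is a finite orthogonal direct sum of maps $J_d$, with real $d>0$, satisfying $J_d(s\mathbf x)=s^dJ_d(\mathbf x)$ for $s>0$. The Schoenberg embedding, its matrix square root and the matrix of interlandmark distances are graded.

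Our main result is that a polynomial or graded $\mathcal E_2$-consistent embedding of either manifold exists if and only if $k\ge5$ (Theorems 3.1 and 4.1). For $SR\Sigma^k_{p,0}$ it can be taken of degree four. A second result concerns the set $S\Sigma^k_{p,*}$ of size-and-shapes in which every $p+1$ landmarks are affinely independent. An invariant map of any kind that is $\mathcal E_3$-consistent on this set exists if and only if $k\ge p+3$ (Theorems 3.2 and 4.2).

Most earlier work fixes a mean and examines its bias. Lele [4] showed that the Procrustes estimator of size-and-shape is inconsistent. In the plane, the Procrustes mean shape is consistent under suitable isotropic errors (Kent and Mardia [5], Le [6]). Its failure in three dimensions was studied by Huckemann [7], and the small-noise bias on general quotients by Miolane et al. [8].

Consistent estimators are also known. The moment estimators of [4] and [9] assume a Gaussian or a specified elliptical law, common to all specimens. Pumir et al. [10] subtract a multiple of the identity from the mean Gram matrix, which requires equal variances. Discarding the diagonal, as in factor analysis [11], allows unequal variances and leads to the quadratic coordinates $T$ below. These fail to identify some templates for every $k$ (Remark 6.1). For $p=3$ and $k\le7$, at most $k(k-3)/2$ of them are linearly independent, fewer than the dimension $3k-6$. We know of no earlier estimator shown to be consistent over all of $\mathcal E_2$ and all templates in general position, nor of a characterization of consistent embeddings.

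Section 2 gives such a characterization. Sections 3 and 4 contain the constructions and the matching impossibility results. Section 5 treats shape without size. Section 6 gives the asymptotic distribution of the sample mean and the number of specimens needed at high noise. Section 7 returns to the imaging examples of [1].

## 2. Consistent embeddings and harmonic polynomials

Write $\Delta_i$ for the Laplacian in $x^i$. The following lemma is proved in the Appendix.

**Lemma 2.1.** *Let $f$ be a continuous map from $\mathbb R^N$ to a separable Hilbert space, homogeneous of degree $d>0$, and let $Z$ be standard normal. If $\langle Ef(u+\sigma Z),f(u)\rangle=\|f(u)\|^2$ for all unit vectors $u$ and all $\sigma>0$, then $f$ is a harmonic polynomial.*

**Theorem 2.1.** *Let $J$ be an invariant map that is one-to-one on $M$.*

(a) *If $J$ is polynomial or graded, it is $\mathcal E_1$-consistent on $M$ if and only if it is a polynomial with $\sum_i\Delta_iJ=0$.*

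(b) *If $J$ is polynomial or graded, it is $\mathcal E_2$-consistent on $M$ if and only if it is a polynomial with $\Delta_iJ=0$ for every $i$.*

(c) *$J$ is $\mathcal E_3$-consistent on $M$ if and only if it is affine in each landmark separately.*

*In each case a consistent $J$ satisfies, for every $k$-ad $\mu$ and every law in the class,*
$$EJ(\mu+\varepsilon)=J(\mu).\tag{2}$$

A consistent map is necessarily one-to-one on $M$, since $\varepsilon=0$ is allowed.

**Proof.** *Sufficiency.* It is enough to prove (2). In (a), this is the mean value property. In (b), replace each $\varepsilon^i$ by $A_i\varepsilon^i$ and average over the $A_i\in SO(p)$ one at a time, using the mean value property in $x^i$. In (c), each nonconstant monomial of $\varepsilon\mapsto J(\mu+\varepsilon)$ is linear in some $\varepsilon^i$, and so has mean zero.

*Necessity.* Consistency gives
$$\|EJ(\mu+\varepsilon)-J(\mu)\|\le\|EJ(\mu+\varepsilon)-J(\mathbf y)\|\tag{3}$$
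for $[\mu],[\mathbf y]\in M$. If $J$ has polynomial growth, or $\varepsilon$ has finite support, (3) extends by continuity to all $k$-ads $\mu,\mathbf y$.

Suppose first that $J$ is polynomial. Let $I=\{1,\dots,k\}$ in (a) and $I=\{i\}$ in (b). Give the landmarks in $I$ independent $N(0,tI_p)$ errors, and the others no error. Then $m(t)=EJ(\mu+\varepsilon)$ is a polynomial in $t$, with $m'(0)=\frac12\sum_{i\in I}\Delta_iJ(\mu)$. Suppose that $m$ is not constant, and let $v\ne0$ be its leading coefficient. By (3),
$$2\langle m(t),J(\mathbf y)-J(\mu)\rangle\le\|J(\mathbf y)\|^2-\|J(\mu)\|^2 .$$
Letting $t\to\infty$ gives $\langle v,J(\mathbf y)-J(\mu)\rangle\le0$ for every $\mathbf y$. Substituting $\mathbf y=\mu+\varepsilon$ and taking expectations gives $\langle v,m(t)-J(\mu)\rangle\le0$ for all $t$. This is false for large $t$. Hence $m'(0)=0$, as required.

Suppose next that $J=\bigoplus J_d$ is graded, with distinct degrees, and is $\mathcal E_1$-consistent. Identify the centered $k$-ads isometrically with $\mathbb R^N$, $N=p(k-1)$, so that the centered error is $\sigma Z$. Put $\mathbf y=s\mu$ in (3) and differentiate the square of the right side at its minimum $s=1$. This gives
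$$\sum_d d\,\langle EJ_d(\mu+\sigma Z)-J_d(\mu),\,J_d(\mu)\rangle=0 .$$
Replacing $(\mu,\sigma)$ by $(s\mu,s\sigma)$ multiplies the term of degree $d$ by $s^{2d}$, so each term vanishes. By Lemma 2.1, $J$ is polynomial, and the preceding paragraph applies. This proves (a) and (b).

For (c), let $\mathbf x(s)$, $s\in\mathbb R$, be an affinely parametrized line along which only one landmark moves. Put $\phi(s)=J(\mathbf x(s))$ and, for $a<b$,
$$g_{ab}(s)=\|\phi(s)-\phi(a)\|^2-\|\phi(s)-\phi(b)\|^2 .$$
By (3), a random variable $\xi$ with two values satisfies $Eg_{ab}(\xi)\le0$ if $E\xi=a$, and $Eg_{ab}(\xi)\ge0$ if $E\xi=b$. The first inequality says that $g_{ab}(s')/(s'-a)\le g_{ab}(s)/(s-a)$ whenever $s<a<s'$. Choose $\alpha$ between these two families of quotients, and choose $\beta$ similarly at $b$. Then
$$\beta(s-b)\le g_{ab}(s)\le\alpha(s-a)\qquad\text{for all }s .$$
This forces $\alpha=\beta\ge0$. Their common value is $\alpha_{ab}=\lim_{s\to\infty}g_{ab}(s)/s$, and $g_{ab}$ is uniformly within $\alpha_{ab}(b-a)$ of an affine function.

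Both $g_{ab}$ and $\alpha_{ab}$ are additive over adjacent intervals. Dividing $[a,b]$ into $n$ equal parts shows that $g_{ab}$ is within $\alpha_{ab}(b-a)/n$ of an affine function, for every $n$. It is therefore affine. Thus $\langle\phi(s),\phi(b)-\phi(a)\rangle$ is affine in $s$ for all $a,b$. The vector $\lambda\phi(s)+(1-\lambda)\phi(s')-\phi(\lambda s+(1-\lambda)s')$ is then orthogonal to all differences $\phi(b)-\phi(a)$. It also lies in their span, so it is zero. ■

**Remark 2.1.** The proofs of necessity use only errors that are independent between landmarks. For a polynomial of degree $\delta$, identity (2) uses only moments of order at most $\delta$. Part (c) is a version of Savage's description [12] of the loss functions minimized by an expectation.

## 3. Consistent embeddings of $SR\Sigma^k_{p,0}$ and $S\Sigma^k_{p,0}$

Say that a polynomial invariant map $J$ *recovers $D$ at $\mu$* if there is a smooth map $\Phi$ on a neighborhood $O$ of $J(\mu)$ such that $D(\mathbf y)=\Phi(J(\mathbf y))$ for every $k$-ad $\mathbf y$ with $J(\mathbf y)\in O$. Recall that $D$ is an embedding. So if $J$ recovers $D$ at every point of an open set $M\subset SR\Sigma^k_{p,0}$, it is a one-to-one immersion of $M$ with continuous inverse, that is, a smooth embedding. The same holds for $M\subset S\Sigma^k_{p,0}$ when $V$ is among the coordinates of $J$.

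For distinct indices $i,j,r,s$, define
$$T_{ij,rs}=\langle x^i-x^j,\,x^r-x^s\rangle,\qquad W_{ij,rs}=p\,T_{ij,rs}^2-D_{ij}D_{rs}.\tag{4}$$
Relabeling the landmarks permutes these coordinates, so the maps in the next two theorems are equivariant under the symmetric group.

**Theorem 3.1.** *Let $k\ge5$. Then $(T,W)$ is an $\mathcal E_2$-consistent smooth embedding of $SR\Sigma^k_{p,0}$, and $(T,W,V)$ is an $\mathcal E_2$-consistent smooth embedding of $S\Sigma^k_{p,0}$.*

**Proof.** The coordinates $T$ and $V$ are affine in each landmark. Also
$$\Delta_i\,T_{ij,rs}^2=2D_{rs},\qquad \Delta_i\,(D_{ij}D_{rs})=2pD_{rs},$$
and similarly for $j,r,s$. So $W$ is harmonic in each landmark. By Theorem 2.1(b), it remains to recover $D$ at each $\mu$ in general position.

The products $P_{ij,rs}=D_{ij}D_{rs}=pT_{ij,rs}^2-W_{ij,rs}$ are polynomials in $(T,W)$. Suppose that five landmarks of $\mu$, numbered $1,\dots,5$, form a pentagon with no side of length zero. Then
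$$D_{12}=\left(\frac{P_{12,34}\,P_{51,23}\,P_{45,12}}{P_{34,51}\,P_{23,45}}\right)^{1/2}.\tag{5}$$
The five products are positive at $\mu$, and (5) holds for every $k$-ad at which they are positive. Thus $D_{12}$ is recovered at $\mu$.

Every pair with $\mu^i\ne\mu^j$ is a side of such a pentagon. Indeed, since $p\ge3$, there are $r,s$ such that $\mu^i,\mu^j,\mu^r,\mu^s$ are distinct points. Let $t$ be any fifth index. If $\mu^t\notin\{\mu^r,\mu^s\}$, use the cyclic order $i,j,r,t,s$. Otherwise we may assume that $\mu^t=\mu^r$, and use $i,j,r,s,t$.

Finally, if $\mu^i=\mu^j$, choose $r,s\notin\{i,j\}$ with $\mu^r\ne\mu^s$. Then $D_{rs}$ has been recovered and is positive, and $D_{ij}=P_{ij,rs}/D_{rs}$. ■

**Theorem 3.2.** *If $k\ge p+3$, then $(T,V)$ is an $\mathcal E_3$-consistent smooth embedding of $S\Sigma^k_{p,*}$.*

**Proof.** By Theorem 2.1(c), it suffices to recover $D$ at each $\mu$ with $[\mu]\in S\Sigma^k_{p,*}$. If $V(\mathbf y)$ is near $V(\mu)$, the matrix $B=(y^2-y^1,\dots,y^{p+1}-y^1)$ is invertible. Write $y^i-y^1=Bz^i$. By Cramer's rule, the entries of $z^i$ are ratios of coordinates of $V(\mathbf y)$. The symmetric matrix $C=B^TB$ satisfies the linear system
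$$(z^i-z^j)^TC(z^r-z^s)=T_{ij,rs}(\mathbf y).\tag{6}$$

At $\mu$, the homogeneous system has only the zero solution. For fixed $i,j$, the other $k-2\ge p+1$ points affinely span $\mathbb R^p$, which forces $C(z^i-z^j)=0$. As $i,j$ are arbitrary, $C=0$. The least squares solution of (6) is therefore a smooth function of $(T,V)$ near its value at $\mu$, and $D_{ij}=(z^i-z^j)^TC(z^i-z^j)$. ■

With a common variance, $p+1$ landmarks are enough. Let $H$ be a $(k-1)\times k$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1_k^T$. Put $A=H\mathbf x^T\mathbf xH^T$, which is the embedding $\psi$ of [1], and let $A_0$ be its traceless part. With $N=p(k-1)$, set
$$h=(k-1)(N+2)\operatorname{Tr}A_0^2-(k+1)(k-2)(\operatorname{Tr}A)^2 .$$

**Proposition 3.1.** *For all $k>p$, the maps $(A_0,h)$ and $(A_0,h,V)$ are $\mathcal E_1$-consistent smooth embeddings of $SR\Sigma^k_{p,0}$ and $S\Sigma^k_{p,0}$, respectively.*

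**Proof.** For $\Delta=\sum_i\Delta_i$, differentiation gives
$$\Delta A=2pI,\qquad \Delta\operatorname{Tr}A^2=4(p+k)\operatorname{Tr}A,\qquad \Delta(\operatorname{Tr}A)^2=4(N+2)\operatorname{Tr}A .$$
Hence $\Delta A_0=0$ and $\Delta h=0$. The positive number $\operatorname{Tr}A$ is a smooth function of $(A_0,h)$, so $A$ and $D$ are recovered. ■

The coordinates (4) also tolerate correlation between neighboring landmarks. Fix a graph on $\{1,\dots,k\}$ of maximal degree $\nu$. Call two disjoint pairs of indices *separated* if no edge joins one pair to the other.

**Proposition 3.2.** *Suppose that $\varepsilon^i-\varepsilon^j$ and $\varepsilon^r-\varepsilon^s$ are independent and spherically symmetric, with finite moments, whenever $\{i,j\}$ and $\{r,s\}$ are separated. Let $J$ consist of the coordinates (4) for separated pairs. Then (2) holds. If $k\ge4\nu+6$, then $J$ smoothly embeds the part of $SR\Sigma^k_{p,0}$ on which the landmarks are distinct.*

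**Proof.** The functions $\langle a,b\rangle$ and $p\langle a,b\rangle^2-\|a\|^2\|b\|^2$ are harmonic in $a$ and in $b$, which gives (2). A pair and its neighbors occupy at most $2\nu+2$ indices. Hence any pair $e$ belongs to a triple $e,f,g$ of mutually separated pairs, and $D_e=(P_{e,f}P_{e,g}/P_{f,g})^{1/2}$. ■

This covers Gaussian errors with $\operatorname{Cov}(\varepsilon^i,\varepsilon^j)=\sigma_{ij}I_p$, where $\sigma_{ij}$ is unknown on the diagonal and on the edges, and is zero elsewhere.

## 4. Lower bounds for the number of landmarks

On real polynomials in $\mathbf x$ we use the Fischer inner product $\langle f,g\rangle_F=(g(\partial)f)(0)$. It is positive definite. If $g(\partial)f=0$ for each generator $g$ of an ideal $\mathcal I$, then $f\perp\mathcal I$. In particular, a translation invariant polynomial is orthogonal to all multiples of the coordinates of $\sum_ix^i$.

We also use the first fundamental theorem for $SO(p)$ [13]: an invariant polynomial in vectors of $\mathbb R^p$ is a polynomial in their inner products and their $p\times p$ determinants.

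### 4.1. Tetrahedra

**Lemma 4.1.** *Let $p=3$ and $k=4$. A polynomial $f$ that is invariant under direct isometries and harmonic in each landmark satisfies*
$$f(x^1,x^2,x^3,x^4)=f(x^2,x^1,x^4,x^3).$$

**Proof.** Denote this relabeling by $\kappa$. Let $\mathcal I$ be generated by the $\|x^i\|^2$ and the coordinates of $\sum_ix^i$. This ideal is stable under $\kappa$, and both $f$ and $f\circ\kappa$ are orthogonal to it.

Modulo $\mathcal I$ we have $\|x^1+x^3\|^2\equiv\|x^2+x^4\|^2$, so $\langle x^1,x^3\rangle\equiv\langle x^2,x^4\rangle$. Likewise $\langle x^1,x^4\rangle\equiv\langle x^2,x^3\rangle$. Thus every inner product is congruent to its image under $\kappa$. Each determinant of three distinct landmarks is congruent to $\pm\det(x^1,x^2,x^3)$, and
$$\det(x^2,x^1,x^4)\equiv\det(x^2,x^1,-x^3)=\det(x^1,x^2,x^3).$$
By the first fundamental theorem, $f-f\circ\kappa\in\mathcal I$. This polynomial is orthogonal to itself, and so is zero. ■

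A labeled tetrahedron with $D_{13}\ne D_{24}$ is not congruent to its image under $\kappa$. Applying Theorem 2.1(b), and then Lemma 4.1 to each coordinate of $J$, we obtain the converse to Theorem 3.1.

**Theorem 4.1.** *No polynomial or graded invariant map is $\mathcal E_2$-consistent on $SR\Sigma^4_{3,0}$ or on $S\Sigma^4_{3,0}$.*

**Remark 4.1.** Theorem 4.1 concerns extrinsic means. It does not assert that the template is unidentifiable, and we have not decided whether it extends to maps that are neither polynomial nor graded. Translation invariant, separately harmonic polynomials also occur in free field theory [14]. The congruences above are the familiar symmetries of the Mandelstam variables of four massless particles.

### 4.2. Errors without symmetry

**Lemma 4.2.** *Let $\mu'=L\mu$ with $\det L=1$. Suppose that there are numbers $a_i$ with $D_{ij}(\mu')-D_{ij}(\mu)=a_i+a_j$ for all $i\ne j$. If $f$ is invariant under direct isometries and affine in each landmark, then $f(\mu)=f(\mu')$.*

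**Proof.** The homogeneous parts of $f$ inherit its properties, so assume that $f$ is homogeneous of degree $n$. It is orthogonal to the ideal $\mathcal I$ generated by the entries of the matrices $x^i(x^i)^T$ and of $\sum_ix^i$.

Taylor's formula gives $n!\,f(R\mu)=\langle f,(\operatorname{Tr}\mathbf x\mu^TR^T)^n\rangle_F$. Averaging over $R\in SO(p)$ yields
$$f(\mu)=\langle f,\Psi(\mathbf x\mu^T)\rangle_F,\qquad \Psi(Y)=\frac1{n!}\int_{SO(p)}(\operatorname{Tr}YR^T)^n\,dR .$$
Since $\Psi(YR)=\Psi(Y)$ for $R\in SO(p)$, it is a polynomial in $YY^T$ and $\det Y$.

The matrices $Y=\mathbf x\mu^T$ and $Y'=\mathbf x\mu'^T=YL^T$ have the same determinant. The hypothesis on distances means that
$$\mu'^T\mu'-\mu^T\mu=\operatorname{diag}(a)+b\mathbf 1_k^T+\mathbf 1_kb^T$$
for some vector $b$. So the entries of $Y'Y'^T-YY^T$ lie in $\mathcal I$. Hence $\Psi(Y')-\Psi(Y)\in\mathcal I$, and $f(\mu')=f(\mu)$. ■

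**Theorem 4.2.** *If $k\le p+2$, no invariant map is $\mathcal E_3$-consistent on $S\Sigma^k_{p,*}$.*

**Proof.** By Theorem 2.1(c), it suffices to find two distinct points of $S\Sigma^k_{p,*}$ to which Lemma 4.2 applies.

Let $k=p+2$ and $w=(p,p,-2,\dots,-2)$. Choose $\mathbf x$ in general position with $\sum_iw_ix^i=0$. Every $p+1$ of its landmarks are affinely independent, since no $w_i$ vanishes. The map $u\mapsto\sum_iu_ix^i$ takes $\{u:\sum_iu_i=0\}$ onto $\mathbb R^p$, with kernel $\mathbb Rw$. On this hyperplane, the form $\sum_iu_i^2/w_i$ is unchanged by adding multiples of $w$ to $u$. It therefore defines a symmetric $p\times p$ matrix $S$ with
$$(x^i-x^j)^TS(x^i-x^j)=1/w_i+1/w_j\qquad(i\ne j).$$

The pairs $\{1,2\}$ and $\{3,4\}$ show that $S$ is indefinite. Thus $I+tS$ is positive definite on a bounded open interval, at both ends of which its determinant vanishes. Choose $t\ne t'$ in this interval with equal determinants, and put $\mu=(I+tS)^{1/2}\mathbf x$ and $\mu'=(I+t'S)^{1/2}\mathbf x$. Lemma 4.2 applies with $a_i=(t'-t)/w_i$, while $D_{12}(\mu)\ne D_{12}(\mu')$.

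For $k=p+1$, delete the last landmark from both. ■

**Remark 4.2.** For every $k$, Theorem 3.2 needs some restriction beyond general position. Take $\mu^i=s_ie_i$ for $i\le p$ and $\mu^i=0$ for $i>p$, where $s_i>0$ and $\prod_is_i=1$. Lemma 4.2 applies to any two such templates.

## 5. Extrinsic mean shapes and extrinsic mean reflection shapes

Now remove size, replacing each $k$-ad by its centered version of unit norm, the preshape. The planar Veronese–Whitney embedding is polynomial in the preshape, and its extrinsic mean recovers the shape of the template under $\mathcal E_1$ [5,6]. For $p\ge3$ no polynomial embedding has this property.

**Theorem 5.1.** *Let $J$ be a polynomial map on the preshape sphere that induces a one-to-one map on shapes, or on reflection shapes, in general position. There is a proper algebraic subset of the sphere such that, for every template with preshape outside it, the (reflection) shape of the template is not an extrinsic mean under $\mathcal E_1$ for any sufficiently large $\sigma$.*

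**Proof.** As $\sigma\to\infty$, the preshape of $\mathbf X$ converges in law to the uniform distribution. So the mean of $J$ tends to a vector $c$ that does not depend on $\mu$. If the template gives an extrinsic mean along a sequence $\sigma\to\infty$, its preshape minimizes the polynomial $\|J-c\|^2$ on the sphere. It suffices to show that this polynomial is not constant there.

Fix a centered $p\times k$ matrix $\mathbf v$ with orthonormal rows, and put
$$\mathbf u(t)=\operatorname{diag}(s,s,t,\dots,t)\,\mathbf v,\qquad 2s^2+(p-2)t^2=1,\quad s,t>0 .$$
These preshapes are in general position and have distinct Gram matrices. A rotation changes $s$ to $-s$. Hence $J(\mathbf u(t))$ is a polynomial in $s^2$ and $t$, and so in $t$ alone. It is not constant, because $J$ is one-to-one. Therefore $\|J(\mathbf u(t))-c\|^2$ has positive degree. ■

## 6. Asymptotic distribution of extrinsic sample means

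Let $\mathbf X_1,\mathbf X_2,\dots$ be independent observations from (1) with a common template. Their error laws may differ. The extrinsic sample mean $[\hat\mu_n]$ is the point of $M$ whose image is nearest to $\bar J_n=n^{-1}\sum_{m\le n}J(\mathbf X_m)$. Let $\theta$ be a chart at $[\mu]$, and let $B$ be the Jacobian matrix of $J$ at $[\mu]$ in this chart.

**Theorem 6.1.** *Let $J$, $M$ and the error class be as in Theorem 3.1 or 3.2, with $[\mu]\in M$. Let $\delta$ be the degree of $J$, and suppose that $\sup_mE\|\varepsilon_m\|^{2\delta}<\infty$.*

(a) *Almost surely, $[\hat\mu_n]$ exists and is unique for all large $n$, and converges to $[\mu]$.*

(b) *If the errors are identically distributed and $\Sigma=\operatorname{Cov}J(\mathbf X_1)$, then*
$$\sqrt n\,\big(\theta(\hat\mu_n)-\theta(\mu)\big)\ \to_d\ N\big(0,\ (B^TB)^{-1}B^T\Sigma B(B^TB)^{-1}\big).$$

**Proof.** By (2), the vectors $J(\mathbf X_m)$ have the common mean $J(\mu)$. Their variances are bounded, so $\bar J_n\to J(\mu)$ almost surely. Since $J(M)$ is an embedded submanifold, the nearest point projection onto it is defined and smooth near $J(\mu)$. This gives (a). The differential of this projection at $J(\mu)$ is the orthogonal projection onto the range of $B$. Part (b) follows by the delta method, as in [15]. ■

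No eigenvalue gap is assumed here. The mean of the embedded distribution lies on the embedded manifold, and so is never focal.

The quartic coordinates have large variance when the errors are large. The next result shows that this cost is unavoidable in the worst case.

**Theorem 6.2.** *Let $k\ge5$ and $M=SR\Sigma^k_{p,0}$. Consider error laws in $\mathcal E_2$ with $E\|\varepsilon\|^8\le\sigma^8$.*

(a) *Let $J=(T,W)$. For each compact $K\subset M$ there is a constant $C$ such that, for $[\mu]\in K$ and $0<\eta\le1$, with probability at least*
$$1-C\,\frac{\sigma^2+\sigma^8}{n\eta^2}$$
*the sample mean exists, is unique, and satisfies $\|D(\hat\mu_n)-D(\mu)\|\le\eta$.*

(b) *There are two distinct templates in $M$ and a constant $c>0$ with the following property. For each large $\sigma$, one can assign to each template such an error law, independent between landmarks, so that every test between the two models based on $n\le c\sigma^8$ i.i.d. size-and-reflection-shapes has error probabilities summing to at least $1/2$.*

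**Proof.** (a) Uniformly over $K$, we have $\|J(\mu+\varepsilon)-J(\mu)\|\le C_1(\|\varepsilon\|+\|\varepsilon\|^4)$. With (2), this gives $E\|\bar J_n-J(\mu)\|^2\le C_2(\sigma^2+\sigma^8)/n$. By compactness, there are $r,L>0$ such that the map taking $\bar J_n$ to $D(\hat\mu_n)$ is defined and $L$-Lipschitz on the ball of radius $r$ about each point of $J(K)$. Apply Chebyshev's inequality at the level $\min(r,\eta/L)$.

Part (b) is proved in the Appendix. ■

For Gaussian errors with a common variance, the corresponding order is $\sigma^4$ [10]. Unknown, unequal error laws thus raise the worst-case order to $\sigma^8$.

**Remark 6.1.** The templates in (b) satisfy $ED(\mu+\zeta)=D(\mu')$ for an error $\zeta$ in $\mathcal E_2$. An isometry invariant polynomial of degree less than four is an affine function of $D$. If it satisfies (2), it takes the same value at $\mu$ and $\mu'$. So four is the least degree of an $\mathcal E_2$-consistent polynomial embedding of $SR\Sigma^k_{p,0}$, for every $k\ge5$.

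## 7. Applications to medical imaging

In a clinical population the true configuration is itself a random $k$-ad $\mathbf Y$, and one records $\mathbf X=\mathbf Y+\varepsilon$. Suppose that all moments are finite and that the conditional law of $\varepsilon$ given $\mathbf Y$ is in $\mathcal E_2$. For the maps of Theorem 3.1, conditioning in (2) gives
$$EJ(\mathbf X)=EJ(\mathbf Y).\tag{7}$$
The recorded and the true populations therefore have the same extrinsic means, even when the precision depends on the anatomy. We indicate what this implies for two designs in [1], without reanalyzing the data.

### 7.1. Protein structures

Here $p=3$ and $k=63$, and atoms are typically located with unequal precision. Theorem 3.1 applies to independent isotropic errors. Theorem 3.2 applies to independent centered errors with any anisotropy, provided no four atoms of the template are coplanar. In both, the coordinates $V$ retain the chirality of the molecule.

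### 7.2. Glaucoma detection

Here $p=3$ and $k=4$, the exceptional case of Theorem 4.1. The test in [1] compares, between paired eyes, the means of the six entries $b_{ij}$ of $A$. Errors in $\mathcal E_2$ add $H\operatorname{diag}(v_1,\dots,v_4)H^T$ to the mean matrix, where $v_i=E\|\varepsilon^i\|^2$.

For the matrix $H$ in [1, Eq. (59)], each diagonal entry moves by $\frac14\sum_iv_i$. The three off-diagonal entries move by three linearly independent contrasts of the $v_i$. So the only linear comparisons unaffected by a difference in precision between the eyes are combinations of $b_{11}-b_{22}$ and $b_{22}-b_{33}$.

The coordinates (4) still satisfy (7) when $k=4$, and provide further valid comparisons. By Lemma 4.1, they cannot detect the relabeling $\kappa$. By Theorem 3.1, recording any fifth landmark removes this ambiguity.

## Appendix

**Proof of Lemma 2.1.** Assume that $f\ne0$, and let $\mathbb S$ be the unit sphere of $\mathbb R^N$ with its surface measure. In polar coordinates,
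$$Ef(u+\sigma Z)=e^{-1/(2\sigma^2)}\sum_{j\ge0}c_j\,\sigma^{d-j}\int_{\mathbb S}\langle u,v\rangle^jf(v)\,dv,$$
where
$$c_j=\frac{(2\pi)^{-N/2}}{j!}\int_0^\infty r^{d+j+N-1}e^{-r^2/2}\,dr>0$$
and $\sum_jc_jz^j$ is entire. Put $b_j(f)=\|\int_{\mathbb S}v^{\otimes j}\otimes f(v)\,dv\|^2$. Integrating the hypothesis over $u\in\mathbb S$ gives
$$\sum_{j\ge0}c_j\,b_j(f)\,\sigma^{d-j}=e^{1/(2\sigma^2)}\int_{\mathbb S}\|f\|^2 .$$
Let $\sigma\to\infty$. The least $j$ with $b_j(f)>0$ must equal $d$. So $d$ is an integer, $f$ is orthogonal on $\mathbb S$ to all polynomials of degree less than $d$, and
$$c_d\,b_d(f)=\int_{\mathbb S}\|f\|^2.\tag{8}$$

Let $g$ be the homogeneous harmonic polynomial of degree $d$ in the spherical harmonic expansion of $f$. Then $f-g$ is orthogonal to all polynomials of degree at most $d$, so $b_d(g)=b_d(f)$. By the mean value property, $g$ satisfies the hypothesis of the lemma, and hence (8). Thus $f$ and its orthogonal projection $g$ have the same $L^2$ norm on $\mathbb S$, and $f=g$. ■

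**Proof of Theorem 6.2(b).** We use the moment matching method familiar from multireference alignment [16].

Let $\mu$ and $\mu'$ share their first $k-1$ landmarks, chosen to span $e_p^\perp$ affinely. Put $\mu^k=e_p$ and $\mu'^k=2e_p$. Let $\zeta$ vanish except at the last landmark, where it is uniform on the sphere of radius $\sqrt3$. Then $ED(\mu+\zeta)=D(\mu')$.

Give $\mu$ the error $\zeta+\tau Z$ and give $\mu'$ the error $\tau Z$, where $Z$ is an independent standard normal matrix. If $\tau$ is a small fixed multiple of $\sigma$, both laws satisfy the moment bound for large $\sigma$.

Let $\Theta$ and $\Theta'$ be the centered versions of $R(\mu+\zeta)$ and $R\mu'$, where $R$ is independent and uniform on $O(p)$. These are random vectors in $\mathbb R^N$, $N=p(k-1)$, bounded in norm by a constant $\rho$. Their odd moments vanish. Their second moments are determined by the expected centered Gram matrices, and so agree. The observed size-and-reflection-shapes have the same laws as those of $\Theta+\tau Z_0$ and $\Theta'+\tau Z_0$, with $Z_0$ standard normal in $\mathbb R^N$. It suffices to compare these two random vectors.

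Relative to $\gamma=N(0,\tau^2I_N)$, the first has density
$$q(x)=E\exp\!\big(\langle x,\Theta\rangle/\tau^2-\|\Theta\|^2/(2\tau^2)\big),$$
and the second has the analogous density $q'$. Since $E\Theta'=0$, Jensen's inequality gives $q'\ge e^{-\rho^2/(2\tau^2)}$. Gaussian integration gives
$$\int(q-q')^2\,d\gamma=\sum_{j\ge0}\frac{\|E\Theta^{\otimes j}-E\Theta'^{\otimes j}\|^2}{j!\,\tau^{2j}}\le\sum_{j\ge4}\frac{4\rho^{2j}}{j!\,\tau^{2j}} .$$
For large $\sigma$, the $\chi^2$ divergence is therefore at most $C\sigma^{-8}$ for one observation, and at most $\exp(Cn\sigma^{-8})-1$ for $n$ observations. If $n\le c\sigma^8$ with $c=(\log2)/C$, it is at most $1$. The total variation distance is then at most $1/2$, which proves the claim. ■
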